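\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\bf The Optimality Gap of Distributed Strategy Selection:\\ A Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked agents that choose from private strategy sets to maximize a common monotone submodular utility face an NP-hard problem with a partition matroid constraint. Rezazadeh and Kia showed that $T$ rounds of continuous greedy with maximum consensus, followed by local Pipage rounding, attain a fraction $\frac1c(1-\ee^{-c})-O(1/T)$ of the optimum, where $c$ is the curvature of the utility. This paper gives a short proof of their theorem for the same algorithm. We list the agents' simultaneous updates one coordinate at a time. The gain of each update is then given by an identity, and the losses from communication delay and from step size are bounded together by counting the earlier updates that the agent may have missed. The same identity shows that rounding is lossless. The proof uses no calculus, and its only outside ingredient is Hoeffding's inequality. It also yields a smaller error term with a quarter of the samples.
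\end{abstract}

\section{Introduction}
We revisit the strategy selection problem of~\cite{RK21}. Agents $\cA=\{1,\dots,N\}$ are the nodes of a connected undirected graph of diameter $d$. A ground set $\cP$ of $n$ strategies is partitioned into sets $\cP_i$, one per agent, and agent $i$ has an integer budget $1\le\kappa_i\le|\cP_i|$. Given value oracle access to a normalized, monotone increasing and submodular utility $f:2^{\cP}\to\mathbb{R}_{\ge0}$, the agents exchange messages with their neighbors to approximate
\begin{equation}\label{eq:problem}
f^\star=\max\big\{f(\cR)\;\big|\;\cR\subseteq\cP,\ \ |\cR\cap\cP_i|\le\kappa_i\ \text{ for all } i\in\cA\big\}.
\end{equation}

For a utility of curvature $c$, the sequential greedy algorithm guarantees $\frac{1}{1+c}f^\star$~\cite{CC84}. The continuous greedy algorithm~\cite{CCPV11} with Pipage rounding~\cite{AS04,CCPV11} raises the factor to $\gamma_c=\frac1c(1-\ee^{-c})$~\cite{V10}, where $\gamma_0=1$, but it is centralized. A distributed version based on average consensus and exact gradients appears in~\cite{Robey21}. Rezazadeh and Kia use maximum consensus and sampled gradients, first for $\kappa_i=1$~\cite{RK20} and then in general~\cite{RK21}. Let $\kappa=\sum_i\kappa_i$, let agent $i$ draw $K_i$ samples in each of $T$ rounds, and let $\underline K=\min_iK_i$. Their main theorem~\cite[Theorem~3.3]{RK21} states that the output $\bar\cR$ is feasible and satisfies
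\begin{equation}\label{eq:RK}
\E[f(\bar\cR)]\ge\gamma_c\Big(1-\big(2c\kappa d+\tfrac{c\kappa}{2}+1\big)\frac{\kappa}{T}\Big)f^\star
\quad\text{with probability at least } 1-2Tn\,\ee^{-\underline K/(8T^2)}.
\end{equation}

The proof in~\cite{RK21} bounds the Hessian of the multilinear extension and integrates it to obtain Lipschitz and Taylor estimates. It then bounds the disagreement between agents in norm, and compares the chosen direction with the optimum through two auxiliary maximizers. Feasibility takes a separate induction, and rounding takes a directional convexity lemma. We know of no simpler proof of~\eqref{eq:RK} in the literature. Recent short analyses concern other algorithms: the Poisson process of~\cite{GKSS26} is centralized, and the server-assisted method of~\cite{RoK26} is analyzed in continuous time with exact gradients.

In this paper, we replace these steps by one lemma on moving a single coordinate and a count. Each round consists of $\kappa$ increments of size $1/T$. The agent that chooses the $k$th of them has missed at most $\kappa d+k-1$ earlier increments. Each missed increment lowers a marginal value by at most $\eta=cf^\star/T$, and sampling costs one more $\eta$. The entire error term is therefore $\sum_{k=1}^{\kappa}(\kappa d+k)\eta$, which is smaller than the one in~\eqref{eq:RK}.

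We keep the classical outline of~\cite{CCPV11,V10}: a gain per round, a geometric sum, and lossless rounding. Summing gains coordinate by coordinate is familiar from Badanidiyuru and Vondr\'ak~\cite{BV14}, whose algorithm refreshes its marginals after every increment. Reading parallel updates as serial updates made from stale information is standard in asynchronous optimization~\cite{Mania17}. Our contribution is to show that these two views together give a short analysis of the unmodified algorithm of~\cite{RK21}.

\section{Preliminaries}\label{sec:prelim}
We fix the notation and collect the three facts that the proof uses.

\subsection{Notation}
The $p$th entry of a vector $\vect x$ is $[\vect x]_p$. Inequalities and maxima of vectors are entrywise. The indicator vector of $\cS\subseteq\cP$ is $\vect 1_{\cS}$, and $\vect e_p=\vect 1_{\{p\}}$. For $\vect x\in[0,1]^n$, the random set $\cR_{\vect x}$ contains each $p$ independently with probability $[\vect x]_p$. The neighbors of agent $i$ form the set $\mathcal N_i$. We fix an optimizer $\cR^\star$ of~\eqref{eq:problem} with $|\cR^\star\cap\cP_i|=\kappa_i$ for all $i$, which exists because $f$ is monotone.

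\subsection{Submodular Functions}
Write $f_p(\cR)=f(\cR\cup\{p\})-f(\cR\setminus\{p\})$. Submodularity says that $f_p(\cR)$ does not increase as $\cR$ grows. The curvature is the least $c\in[0,1]$ for which
\begin{equation}\label{eq:curv}
(1-c)f(\{p\})\le f_p(\cR)\le f(\{p\})\qquad\text{for all }p\text{ and }\cR.
\end{equation}
Singletons are feasible, so $f(\{p\})\le f^\star$. Hence \emph{all values of $f_p$ lie in an interval of length $cf^\star$}. The multilinear extension of $f$ and its marginals are
\[
F(\vect x)=\E[f(\cR_{\vect x})],\qquad F_p(\vect x)=\E[f_p(\cR_{\vect x})].
\]
The next two lemmas are known. Appendix~B proves each in a few lines, so that nothing about $F$ is taken on citation.

\begin{lem}[Moving one coordinate]\label{lem:move}
For all $p,q\in\cP$, whenever the arguments lie in $[0,1]^n$,
\begin{enumerate}
\item[(a)] $F(\vect x+\lambda\vect e_q)-F(\vect x)=\lambda F_q(\vect x)$ for $\lambda$ of either sign;
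\item[(b)] $0\le F_p(\vect x)-F_p(\vect x+\lambda\vect e_q)\le\lambda cf^\star$ for $\lambda\ge0$. In particular, $F_p$ is nonincreasing.
\end{enumerate}
\end{lem}

\begin{lem}[Vondr\'ak~\cite{V10}]\label{lem:opt}
For all $\vect x\in[0,1]^n$, we have $\sum_{p\in\cR^\star}F_p(\vect x)\ge f^\star-cF(\vect x)$.
\end{lem}

\begin{thm}[Hoeffding's inequality~\cite{H63}]\label{thm:hoeffding}
Let $W$ be the average of $K$ independent random variables with values in an interval of length $L\ge0$. Then $\mathbb P\big[\,|W-\E[W]|>sL\,\big]\le2\ee^{-2Ks^2}$ for every $s>0$.
\end{thm}

\section{Analysis of decentralized strategy selection}\label{sec:main}
We recall the two stages of the algorithm of~\cite{RK21} and state what each achieves. Throughout,
\begin{equation}\label{eq:const}
\eta=\frac{cf^\star}{T},\qquad
\rho=\frac cT\sum_{k=1}^{\kappa}(\kappa d+k)=\Big(c\kappa d+\frac{c\kappa}{2}+\frac c2\Big)\frac{\kappa}{T},\qquad
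\beta=2T\sum_{i\in\cA}|\cP_i|\,\ee^{-K_i/(2T^2)}.
\end{equation}

\subsection{Distributed Gradient Ascent}
Agent $i$ keeps a vector $\vect x_i(t)\in\mathbb R^n$, with $\vect x_i(0)=\vect 0$. In round $t=0,\dots,T-1$, it draws $K_i$ fresh independent copies of $\cR_{\vect x_i(t)}$. For each $p\in\cP_i$, it computes the average $w_p(t)$ of $f_p$ over these copies. It selects a set $\cS_i(t)\subseteq\cP_i$ of $\kappa_i$ strategies with the largest $w_p(t)$, breaking ties arbitrarily, and updates
\begin{equation}\label{eq:update}
\vect x_i(t+1)=\max_{j\in\mathcal N_i\cup\{i\}}\Big(\vect x_j(t)+\frac1T\vect 1_{\cS_j(t)}\Big).
\end{equation}

Call the addition of $1/T$ to one coordinate an \emph{increment}. For the analysis, we record all the increments selected before round $t$ in the vector
\[
\xb(t)=\frac1T\sum_{0\le s<t}\vect 1_{\cS(s)},\qquad \cS(s)=\bigcup_{i\in\cA}\cS_i(s).
\]
Thus $\xb(t)=\vect 0$ for $t\le0$, and each round adds exactly $\kappa$ increments. By its definition, $\xb(T)$ lies in $[0,1]^n$ and its entries on $\cP_i$ sum to $\kappa_i$.

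The network enters only through the following lemma, proved in Appendix~A. The observation also occurs inside the proof of~\cite[Proposition~3.1]{RK21}, where it is summed into a norm bound. We keep it entrywise.

\begin{lem}\label{lem:delay}
For all $i\in\cA$ and $0\le t\le T$, we have $\xb(t-d)\le\vect x_i(t)\le\xb(t)$, and $\vect x_i(t)$ agrees with $\xb(t)$ on $\cP_i$.
\end{lem}

Since $F_p$ is nonincreasing, the marginal that an agent estimates lies between the current one and the one of $d$ rounds ago. This removes the local vectors from the analysis. The next two results are also proved in Appendix~A.

\begin{prop}\label{prop:weights}
With probability at least $1-\beta$, for all $p\in\cP$ and $0\le t<T$,
\begin{equation}\label{eq:weights}
F_p(\xb(t))\;\le\; w_p(t)+\frac\eta2\;\le\; F_p(\xb(t-d))+\eta.
\end{equation}
\end{prop}

\begin{thm}[Optimality gap before rounding]\label{thm:gap}
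If~\eqref{eq:weights} holds for all $p$ and $t$, then $F(\xb(T))\ge\gamma_c(1-\rho)f^\star$.
\end{thm}

\subsubsection{Local Pipage rounding}
Agent $i$ starts from $\vect y=\vect x_i(T)$. While two distinct $p,q\in\cP_i$ have $[\vect y]_p,[\vect y]_q\in(0,1)$, it picks such a pair, sets $\delta_p=\min\{[\vect y]_p,1-[\vect y]_q\}$ and $\delta_q=\min\{[\vect y]_q,1-[\vect y]_p\}$, and makes the move
\begin{equation}\label{eq:pipage}
\vect y\gets\vect y+\lambda(\vect e_p-\vect e_q),\qquad
\lambda=\begin{cases}-\delta_p&\text{with probability }\delta_q/(\delta_p+\delta_q),\\ \phantom{-}\delta_q&\text{with probability }\delta_p/(\delta_p+\delta_q).\end{cases}
\end{equation}
It then outputs $\bar\cR_i=\{p\in\cP_i\mid[\vect y]_p=1\}$. Let $\bar\cR=\bigcup_i\bar\cR_i$. Below, $\E[f(\bar\cR)]$ is the expectation over the rounding, given the samples of the first stage. Appendix~A derives the following result, which is~\cite[Proposition~3.2 and Theorem~3.2]{RK21}, from Lemma~\ref{lem:move}.

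\begin{thm}[Lossless rounding]\label{thm:round}
Agent $i$ stops within $|\cP_i|$ moves with $|\bar\cR_i|=\kappa_i$, and $\E[f(\bar\cR)]\ge F(\xb(T))$.
\end{thm}

\subsection{The guarantee for the implemented algorithm}
Algorithm~1 of~\cite{RK21} stores $\vect x_i(t)$ as the list of its nonzero entries. Its list operations $\oplus$ and $\mathrm{MAX}$ are the addition and the maximum in~\eqref{eq:update}, so it is the procedure described above.

\begin{thm}[Suboptimality gap of the distributed algorithm]\label{thm:main}
Let $f$ be normalized, monotone increasing and submodular, with curvature $c$. The output $\bar\cR$ is feasible for~\eqref{eq:problem}, and with probability at least $1-2Tn\,\ee^{-\underline K/(2T^2)}$ over the samples,
\[
\E[f(\bar\cR)]\ge\gamma_c\Big(1-\big(c\kappa d+\tfrac{c\kappa}{2}+\tfrac c2\big)\frac\kappa T\Big)f^\star .
\]
In particular,~\eqref{eq:RK} holds.
\end{thm}

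\begin{proof}
Combine Proposition~\ref{prop:weights} with Theorems~\ref{thm:gap} and~\ref{thm:round}, and note that $\beta\le2Tn\,\ee^{-\underline K/(2T^2)}$. Both the error term and the failure probability are at most those in~\eqref{eq:RK}.
\end{proof}

\begin{rem}[Other communication schemes]
The proof works with any integer $d\ge0$ for which Lemma~\ref{lem:delay} holds. If the agents run maximum consensus to completion in every round, we may take $d=0$, which gives the improved gap of~\cite[Remark~3.1]{RK21}. If messages are dropped, but every increment still reaches every agent within $D$ rounds, we may take $d=D$.
\end{rem}

\begin{rem}[Other forms of the probability statement]
The inequality in~\eqref{eq:RK} also holds for the expectation over all randomness, whenever the probability stated there is positive. In that case $a=\ee^{-\underline K/(8T^2)}<1/(2Tn)$, so $\beta\le2Tna^4\le1/(2T)$. The full expectation is at least $\gamma_c(1-\rho-\beta)f^\star$, and the error term in~\eqref{eq:RK} is at least $\rho+1/(2T)$.

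The intermediate result~\cite[Theorem~3.1]{RK21} is stated with probability $\Pi=\prod_i(1-2a_i)^{T|\cP_i|}$, where $a_i=\ee^{-K_i/(8T^2)}$. That product treats estimates computed from the same samples as independent. It is not needed for~\eqref{eq:RK}, and we do not claim it in general. It does follow whenever all $a_i\le\frac12$ and $\Pi\ge10^{-3}$. Indeed, $u=2T\sum_i|\cP_i|a_i$ then satisfies $\Pi\le\ee^{-u}$, so $u\le7$ and $1-\beta\ge1-u/8\ge\ee^{-u}\ge\Pi$.
\end{rem}

\section{Numerical Example}
We illustrate the count on the sensor placement instance of~\cite{RK21}, where five agents on a ring place ten sensors. Here $d=2$ and $\kappa=10$, and we take $c=1$. The ten increments of a round are charged $21\eta,22\eta,\dots,30\eta$, so $\rho=255/T$. The error term in~\eqref{eq:RK} is $460/T$. For a given $T$, Theorem~\ref{thm:main} reaches the same confidence with a quarter of the samples.

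\section{Conclusion}
We proved the guarantee of Rezazadeh and Kia, with better constants, by moving one coordinate at a time. From this viewpoint, communication delay and simultaneous updates cause the same loss, since each hides some earlier increments from the agent making a choice. Counting those increments gives the optimality gap, and two more one-coordinate moves give the rounding guarantee. The count also covers message dropout with bounded delay. We have not treated unbounded random delays.

\section*{Appendix A: Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Suppose that, for every $j$, we have $\vect x_j(t)\le\xb(t)$ with equality on $\cP_j$. This is true at $t=0$. Then every term of the maximum in~\eqref{eq:update} is at most $\xb(t+1)$, and the term $j=i$ equals $\xb(t+1)$ on $\cP_i$. Induction gives the upper bound and the equality.

For $t<d$, the lower bound only says $\vect x_i(t)\ge\vect 0$. Let $t\ge d$. By~\eqref{eq:update}, $\vect x_i(s+1)\ge\vect x_j(s)$ whenever $j\in\mathcal N_i\cup\{i\}$. Applying this $d$ times gives $\vect x_i(t)\ge\vect x_j(t-d)$ for every $j\in\cA$, and $\vect x_j(t-d)$ equals $\xb(t-d)$ on $\cP_j$.
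\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $p\in\cP_i$. Given the earlier rounds, $w_p(t)$ is an average of $K_i$ independent variables with mean $F_p(\vect x_i(t))$ and values in an interval of length $cf^\star$. By Theorem~\ref{thm:hoeffding} with $s=1/(2T)$, the inequality
\[
|w_p(t)-F_p(\vect x_i(t))|\le\eta/2
\]
fails with probability at most $2\ee^{-K_i/(2T^2)}$. By the union bound, it holds for all $p$ and $t$ with probability at least $1-\beta$. Lemmas~\ref{lem:delay} and~\ref{lem:move}(b) give $F_p(\xb(t))\le F_p(\vect x_i(t))\le F_p(\xb(t-d))$, and~\eqref{eq:weights} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $t$ and write $u_p=w_p(t)+\eta/2$. List $\cS(t)$ as $p_1,\dots,p_\kappa$, and let $\vect z_k=\xb(t)+\frac1T\sum_{l<k}\vect e_{p_l}$. The point $\vect z_k$ is reached from $\xb(t-d)$ by at most $\kappa d+k-1$ increments. By Lemma~\ref{lem:move}(b), each lowers $F_{p_k}$ by at most $\eta$. The right half of~\eqref{eq:weights} therefore gives
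\[
F_{p_k}(\vect z_k)\ge u_{p_k}-(\kappa d+k)\eta .
\]
Consequently,
\begin{align*}
T\big(F(\xb(t+1))-F(\xb(t))\big)
&=\sum_{k=1}^{\kappa}F_{p_k}(\vect z_k)&&\text{by Lemma~\ref{lem:move}(a)}\\
&\ge\sum_{p\in\cS(t)}u_p-\rho f^\star&&\text{by the count above and~\eqref{eq:const}}\\
&\ge\sum_{p\in\cR^\star}u_p-\rho f^\star&&\text{since agent $i$ takes its $\kappa_i$ largest values}\\
&\ge(1-\rho)f^\star-cF(\xb(t))&&\text{by the left half of~\eqref{eq:weights} and Lemma~\ref{lem:opt}.}
\end{align*}
That is, $F(\xb(t+1))\ge(1-\frac cT)F(\xb(t))+\frac1T(1-\rho)f^\star$. Since $F(\vect 0)=0$ and $1-\frac cT\ge0$, iterating gives
\[
F(\xb(T))\ge(1-\rho)f^\star\cdot\frac1T\sum_{t=0}^{T-1}\Big(1-\frac cT\Big)^t .
\]
The average on the right equals $\frac1c\big(1-(1-\frac cT)^T\big)\ge\gamma_c$ if $c>0$, and equals $1=\gamma_0$ if $c=0$. This proves the claim when $\rho\le1$. When $\rho>1$, the claim follows from $F\ge0$.
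\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Agent $i$ uses only its entries on $\cP_i$, which are those of $\xb(T)$ by Lemma~\ref{lem:delay}. The agents randomize independently, so we may let them act in turn on one vector $\vect y$ that starts at $\xb(T)$. A move~\eqref{eq:pipage} stays in $[0,1]^n$, preserves the sum $\kappa_i$ on $\cP_i$, and makes at least one more entry integral. An integer sum cannot have exactly one fractional term. Hence agent $i$ stops within $|\cP_i|$ moves with $|\bar\cR_i|=\kappa_i$, and the final vector is $\vect 1_{\bar\cR}$.

For a single move, two applications of Lemma~\ref{lem:move}(a) give
\[
F(\vect y+\lambda\vect e_p-\lambda\vect e_q)-F(\vect y)
=\lambda F_p(\vect y)-\lambda F_q(\vect y+\lambda\vect e_p)
\ge\lambda\big(F_p(\vect y)-F_q(\vect y)\big).
\]
The inequality holds for both signs of $\lambda$ because $F_q$ is nonincreasing. Given the past, $\lambda$ has mean zero, so no move decreases the expectation of $F$. There are at most $n$ moves, and thus $\E[f(\bar\cR)]=\E[F(\vect 1_{\bar\cR})]\ge F(\xb(T))$.
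\end{proof}

\section*{Appendix B: Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
For any set function $h$, conditioning on whether $q\in\cR_{\vect x}$ shows that $\E[h(\cR_{\vect x})]$ is affine in $[\vect x]_q$, with slope $\E[h(\cR_{\vect x}\cup\{q\})-h(\cR_{\vect x}\setminus\{q\})]$. For $h=f$, the slope is $F_q(\vect x)$, which is~(a). For $h=f_p$, the slope lies in $[-cf^\star,0]$, because $f_p$ is nonincreasing with values in an interval of length $cf^\star$. This is~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $\ell(\cS)=(1-c)\sum_{p\in\cS}f(\{p\})$ and fix $\cR\subseteq\cP$. Build $\cR\cup\cR^\star$ one element at a time, first from $\cR^\star$ using~\eqref{eq:curv}, and then from $\cR$ using submodularity. This gives
\[
f^\star+\ell(\cR\setminus\cR^\star)\le f(\cR\cup\cR^\star)\le f(\cR)+\sum_{p\in\cR^\star\setminus\cR}f_p(\cR).
\]
By~\eqref{eq:curv}, we also have $\ell(\cR\cap\cR^\star)\le\sum_{p\in\cR\cap\cR^\star}f_p(\cR)$ and $(1-c)f(\cR)\le\ell(\cR)$. Adding these two inequalities to the display yields $f^\star-cf(\cR)\le\sum_{p\in\cR^\star}f_p(\cR)$. Now put $\cR=\cR_{\vect x}$ and take expectations.
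\end{proof}

\end{document}
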